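\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\begin{document}

\title{A short proof of the ball Clenshaw bounds on subintervals of $[-1,1]$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Interval arithmetic applied to the Clenshaw recurrence can overestimate
  the range of a polynomial by a factor exponential in its degree $n$.
  Ledoux and Moroz avoid this with a ball version of the recurrence. On a
  subinterval of $[-1,1]$ of small enough radius $r$, it encloses the range
  in a ball of radius less than $2Mn^2r$, provided that $M$ bounds the
  intermediate values at the center and the bounds on the accumulated
  rounding errors are below $Mr$. Their argument relies on a complex
  factorization of the recurrence and on Minkowski sums in the plane. We
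  show that neither is needed: the enclosure follows in three lines from a
  classical telescoping identity. We also give short, complete proofs of
  their three radius estimates, with no loss in the constants.
\end{abstract}

\section{Introduction}

The summation method of Clenshaw~\cite{C55} takes a real polynomial
\begin{equation}
  p(x)=\sum_{k=0}^n a_kT_k(x),\qquad n\geq1,
\end{equation}
and runs the recurrence of the Chebyshev polynomials $T_k$ in reverse.
Write $c_0=1$ and $c_k=2$ for $k\geq1$. Starting from $u_{n+1}(x)=0$ and
$u_n(x)=a_n$, it computes
\begin{equation}\label{eq:clenshaw}
  u_k(x)=c_k\,x\,u_{k+1}(x)-u_{k+2}(x)+a_k\qquad(n>k\geq0)
\end{equation}
and ends with $u_0(x)=p(x)$. Substituting an interval for $x$ gives a valid
enclosure of the range of $p$, but often a useless one.

\begin{example}
  Take $p=T_n$ with $n\geq2$, and $I=[1-2r,1]$ with $0<r\leq1$. Since
  $1\in I$, the widths $w_k$ of the intervals computed
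  by~\eqref{eq:clenshaw} satisfy $w_k\geq2w_{k+1}+w_{k+2}$ for $k\geq1$, with
  $w_{n-1}=4r$. They grow at least like $(1+\sqrt2)^{n-k}r$, although $p(I)$
  has width at most $2n^2r$.
\end{example}

Rounding errors in~\eqref{eq:clenshaw} were studied by Elliott~\cite{E68},
and Reinsch's modification for arguments near $\pm1$ is analyzed
in~\cite{G69,O77}. Enclosures in linear time can be obtained by
diagonalizing the recurrence~\cite{H19} or by Horner's rule on the unit
circle~\cite{AH}. More recent error analyses treat general linear
recurrences~\cite{M20} and matrix arguments~\cite{HK26}.

Our subject is the main result of Ledoux and Moroz~\cite[Corollary~1 and
Lemma~2]{LM19}. Let $I=[a-r,a+r]\subset[-1,1]$ and $s=\sqrt{1-a^2}$. Their
forward algorithm, Algorithm~\ref{alg:forward} below, returns in $O(n)$
operations a ball containing $p(I)$. If $M$ bounds
$|u_1(a)|,\dots,|u_n(a)|$ and the bounds on the accumulated rounding errors
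are below $Mr$, then the radius $e$ of this ball satisfies
\begin{equation}\label{eq:main}
  e<
  \begin{cases}
    2Mn^2r & \text{if } n<\frac1{2s},\\[2pt]
    9Mnr/s & \text{if } \frac1{2s}\leq n<\frac s{2r},\\[2pt]
    2M\left[(1+2r/s)^n-1\right] & \text{if } \frac s{2r}<n.
  \end{cases}
\end{equation}
The only earlier proof that we know is the one sketched in~\cite{LM19}. It
factors~\eqref{eq:clenshaw} using the complex roots of $X^2-2aX+1$, encloses
an auxiliary complex sequence in disks, and encloses each $u_k(I)$ by
slicing the Minkowski sum of a disk and a segment. The same paper gives a
backward algorithm, which it justifies separately by quoting an identity of
Elliott.

Our first contribution is to remove this whole construction. The forward
radius visibly exceeds the bound given by Elliott's identity, so the
inclusion follows without enclosing any intermediate value
(Corollary~\ref{cor:forward}). The identity is classical, and we prove it in
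Lemma~\ref{lem:identity}. Ledoux and Moroz do note that their backward
radii are the better ones, but do not use this to justify the forward
algorithm. Our second contribution is a complete proof of~\eqref{eq:main}
from one summation by parts and one geometric progression
(Lemma~\ref{lem:radius}). These three statements make up the proof of the
main result.

The rest of the note covers the other claims of~\cite{LM19}: intervals that
extend beyond $\pm1$ (Lemma~\ref{lem:outside}), the backward algorithm
(Corollary~\ref{cor:backward}), and the tests used by their solver
(Section~\ref{sec:solve}). A few hypotheses that~\cite{LM19} leaves implicit
are spelled out here. Remarks~\ref{rem:forward} and~\ref{rem:backward} show
that the statements are false without them.

\section{Evaluation on an interval}

\subsection{Forward error analysis}

Let $\mathcal B(a,r)$ denote the interval $[a-r,a+r]$. Throughout,
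$I=\mathcal B(a,r)$ with $|a|\leq1$, and $s=\sqrt{1-a^2}$. A quotient by $s$
is read as $+\infty$ when $s=0$. We use the standard facts that $T_0=1$,
$T_1=x$, $T_{k+1}=2xT_k-T_{k-1}$, and $|T_k|\leq1$ on $[-1,1]$.

Algorithm~\ref{alg:forward} is that of~\cite{LM19} with its loops merged.
We write $v_k$ for the computed approximation of $u_k(a)$. As
in~\cite{LM19}, the radii are analyzed in exact arithmetic. Rounding them
upward preserves every inclusion below.

\begin{algorithm}
  \caption{The forward algorithm of Ledoux and Moroz}
  \label{alg:forward}
  \begin{algorithmic}
    \Function{BallClenshawForward}{$(a_0,\dots,a_n)$, $a$, $r$}
      \State $v_{n+1}\gets0$,\quad $v_n\gets a_n$,\quad
             $\varepsilon_n,f_n,e_n\gets0$
      \For{$k=n-1,\dots,0$}
        \State $v_k\gets c_kav_{k+1}-v_{k+2}+a_k$ \Comment{with rounding}
        \State $\varepsilon_k\gets$ an upper bound on $|v_k-u_k(a)|$
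        \State $f_k\gets f_{k+1}+c_kr|v_{k+1}|+2re_{k+1}$
        \State $e_k\gets\min(e_{k+1}+f_k,\ f_k/s)+\varepsilon_k$
      \EndFor
      \State \Return $\mathcal B(v_0,e_0)$
    \EndFunction
  \end{algorithmic}
\end{algorithm}

Like Horner's rule, the recurrence at $a$ divides $p$ by $x-a$. The next
lemma states this with an error $\eta_k$ allowed at each step. The case
$\eta_k=0$ is the identity that~\cite{LM19} quotes
from~\cite[Equation~(4.9)]{E68}, and treating the errors as changes in the
coefficients is also Elliott's approach.

\begin{lemma}\label{lem:identity}
  Suppose that $y_{n+1}=0$, $y_n=a_n$ and
  $y_k=c_kay_{k+1}-y_{k+2}+a_k+\eta_k$ for $0\leq k<n$. Then for all $x$,
  \begin{equation}\label{eq:identity}
    p(x)-y_0=\sum_{k=0}^{n-1}\bigl(c_k(x-a)y_{k+1}-\eta_k\bigr)T_k(x).
  \end{equation}
\end{lemma}
\begin{proof}
  Put $y_{n+2}=\eta_n=0$. We have
  \[
    \sum_{k=0}^n\bigl(y_k-c_kxy_{k+1}+y_{k+2}\bigr)T_k(x)=y_0,
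  \]
  because the coefficient of $y_1$ on the left is $T_1-xT_0=0$, and that of
  $y_k$ for $2\leq k\leq n$ is $T_k-2xT_{k-1}+T_{k-2}=0$. By assumption, the
  factor in parentheses equals $a_k+\eta_k-c_k(x-a)y_{k+1}$. \qed
\end{proof}

\begin{corollary}\label{cor:forward}
  If $I\subset[-1,1]$, the ball returned by Algorithm~\ref{alg:forward}
  contains $p(I)$.
\end{corollary}
\begin{proof}
  Let $x\in I$, and take $y_k=u_k(a)$ and $\eta_k=0$ in~\eqref{eq:identity}.
  Since $|u_k(a)|\leq|v_k|+\varepsilon_k\leq|v_k|+e_k$, we get
  \[
    |p(x)-u_0(a)|\leq\sum_{k=0}^{n-1}c_kr|u_{k+1}(a)|
    \leq\sum_{k=0}^{n-1}\bigl(c_kr|v_{k+1}|+2re_{k+1}\bigr)=f_0.
  \]
  Both $e_1+f_0$ and $f_0/s$ are at least $f_0$, so
  $|p(x)-v_0|\leq f_0+\varepsilon_0\leq e_0$. \qed
\end{proof}

We turn to the size of the ball. Each argument of the minimum in
Algorithm~\ref{alg:forward} gives one estimate.

\begin{lemma}\label{lem:radius}
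  In Algorithm~\ref{alg:forward}, suppose that $|u_k(a)|\leq M$ for
  $1\leq k\leq n$, or that $|v_k|\leq M$ for $1\leq k\leq n$. Suppose also
  that $\varepsilon_k<Mr$ for $0\leq k<n$.
  \begin{enumerate}
    \item[(i)] If $r\leq\frac1{4n^2}$, then $e_0<2Mn^2r$.
    \item[(ii)] If $s>0$, then $e_0<2M\left[(1+2r/s)^n-1\right]$. If
      moreover $n\leq\frac s{2r}$, then $e_0<8Mnr/s$.
  \end{enumerate}
  In particular, $e=e_0$ satisfies~\eqref{eq:main} whenever
  $I\subset[-1,1]$.
\end{lemma}
\begin{proof}
  Either assumption on $M$ gives $|v_k|\leq M+\varepsilon_k$, hence
  \begin{equation}\label{eq:step}
    f_{k-1}-f_k\leq c_{k-1}Mr+2r(e_k+\varepsilon_k)\qquad(1\leq k\leq n),
  \end{equation}
  where the last term vanishes for $k=n$.

  (i) Let $E=\sum_{k=0}^{n-1}(f_k+Mr)$. Summing the inequalities
  $e_k-e_{k+1}<f_k+Mr$ shows that $e_0<E$, and that
  $e_k+\varepsilon_k\leq E$ for $k\geq1$. Summation by parts
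  and~\eqref{eq:step} then give
  \[
    E=nMr+\sum_{k=1}^nk(f_{k-1}-f_k)\leq(n^2+2n-1)Mr+n(n-1)rE.
  \]
  Let $t=(n-1)^2/(2n^2)<1$. We have $n^2+2n-1=2n^2(1-t)$, and
  $n(n-1)r\leq2(n-1)^2r\leq t$. Thus $(1-t)E\leq(1-t)\,2Mn^2r$, and
  $e_0<E\leq2Mn^2r$.

  (ii) Let $q=2r/s$ and $g_k=f_k/s+(2+q)M$. From
  $e_k\leq f_k/s+\varepsilon_k$ and $2\varepsilon_k<qM$ we get
  $2M+e_k+\varepsilon_k<g_k$. Dividing~\eqref{eq:step} by $s$ therefore
  gives $g_{k-1}\leq(1+q)g_k$, and for $k=n$ it gives
  $g_{n-1}\leq g_n+qM=2M(1+q)$. Hence
  \[
    2M+e_0<g_0\leq2M(1+q)^n.
  \]
  If $nq\leq1$, then $(1+q)^n-1\leq\exp(nq)-1\leq2nq$, so $e_0<8Mnr/s$.

  Part (ii) contains the last two cases of~\eqref{eq:main}. In the first
  case, $I\subset[-1,1]$ gives $r\leq1-|a|\leq s^2<\frac1{4n^2}$, so (i)
  applies. \qed
\end{proof}

This completes the proof of the main result. The idea of treating the two
arguments of the minimum separately, and of bounding $f_k$ geometrically in
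(ii), comes from the sketch in~\cite{LM19}. The summation in (i) replaces a
simultaneous induction on $e_k$ and $f_k$.

\begin{remark}\label{rem:forward}
  Our statements make three points explicit, and each is forced.
  \begin{enumerate}
    \item The first case of~\eqref{eq:main} needs a restriction on $r$, such
      as $I\subset[-1,1]$. For $p=T_2$ and $a=1$ we may take $M=2$, and
      $p(1+r)-p(1)=4r+2r^2$ exceeds $2Mn^2r=16r$ when $r>6$.
    \item The number $\varepsilon_k$ must bound the accumulated error in
      $v_k$, not just the error made at step $k$. For $n=2$, $a=\frac12$ and
      $r=0$, the radius returned is $\varepsilon_0$, while an error $\eta$ at
      step $1$ moves the center by $\eta/2$.
    \item The condition $\varepsilon_k<Mr$ is indexed by $1\leq k\leq n$
      in~\cite{LM19}. It has to include $k=0$, since $e_0\geq\varepsilon_0$.
  \end{enumerate}
\end{remark}

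Lemma~1 of~\cite{LM19} also encloses the intermediate values, and it allows
$I$ to extend beyond $\pm1$. Nothing above depends on this, but it too has a
short real proof, by the usual expansion of a perturbed recurrence in
Chebyshev polynomials of the second kind.

\begin{lemma}\label{lem:outside}
  For $|a|\leq1$ and any $r\geq0$, the values computed by
  Algorithm~\ref{alg:forward} satisfy $u_k(I)\subset\mathcal B(v_k,e_k)$ for
  $0\leq k\leq n$.
\end{lemma}
\begin{proof}
  Fix $x\in I$. The differences $\delta_k=u_k(x)-u_k(a)$
  satisfy~\eqref{eq:clenshaw} at the point $a$, with coefficients
  $b_k=c_k(x-a)u_{k+1}(x)$ in place of $a_k$. So
  $\delta_0=\sum_jb_jT_j(a)$ by Lemma~\ref{lem:identity}. For $k\geq1$,
  substitution in the recurrence shows that
  $\delta_k=\sum_{j\geq k}b_jU_{j-k}(a)$, where $U_{-1}=0$, $U_0=1$ and
  $U_{m+1}=2xU_m-U_{m-1}$. The formula
  $U_m(\cos\theta)=\sin((m+1)\theta)/\sin\theta$ gives
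  $|U_m(a)|\leq\min(m+1,1/s)$. Hence, for all $k\geq0$,
  \[
    |\delta_k|\leq D_k:=\sum_{j=k}^{n-1}|b_j|\min(j-k+1,\,1/s).
  \]
  It suffices to show that $D_k+\varepsilon_k\leq e_k$, which is clear for
  $k=n$. If it holds for all indices $j>k$, then $|u_j(x)|\leq|v_j|+e_j$ for
  these $j$, so $\sum_{j\geq k}|b_j|\leq f_k$. It follows that
  $D_k\leq\min(D_{k+1}+f_k,\,f_k/s)\leq e_k-\varepsilon_k$. \qed
\end{proof}

\subsection{Backward error analysis}

The second algorithm of~\cite{LM19} bounds the terms of~\eqref{eq:identity}
one by one. Here $\varepsilon_k$ bounds the error made at step $k$ alone.
The argument is that of~\cite{E68,LM19}, and we claim no simplification of
it. We include it to show that both algorithms rest on
Lemma~\ref{lem:identity}.

\begin{algorithm}
  \caption{The backward algorithm of Ledoux and Moroz}
  \label{alg:backward}
  \begin{algorithmic}
    \Function{BallClenshawBackward}{$(a_0,\dots,a_n)$, $a$, $r$}
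      \State $v_{n+1}\gets0$,\quad $v_n\gets a_n$,\quad $e\gets0$
      \For{$k=n-1,\dots,0$}
        \State $v_k\gets c_kav_{k+1}-v_{k+2}+a_k$
               \Comment{with rounding error $\eta_k$}
        \State $\varepsilon_k\gets$ an upper bound on $|\eta_k|$
        \State $e\gets e+c_kr|v_{k+1}|+\varepsilon_k$
      \EndFor
      \State \Return $\mathcal B(v_0,e)$
    \EndFunction
  \end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:backward}
  If $I\subset[-1,1]$, the ball $\mathcal B(v_0,e)$ returned by
  Algorithm~\ref{alg:backward} contains $p(I)$. If $|v_k|\leq M$ for
  $1\leq k\leq n$ and $\varepsilon_k<Mr$ for $0\leq k<n$, then
  $e<(3n-1)Mr<3Mnr$.
\end{corollary}
\begin{proof}
  For $x\in I$, Equation~\eqref{eq:identity} with $y_k=v_k$ gives
  \[
    |p(x)-v_0|\leq\sum_{k=0}^{n-1}\bigl(c_kr|v_{k+1}|+\varepsilon_k\bigr)=e.
  \]
  The estimate follows from $c_0+\dots+c_{n-1}=2n-1$. \qed
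\end{proof}

\begin{remark}\label{rem:backward}
  Again the form of the statement is forced.
  \begin{enumerate}
    \item The inclusion needs $I\subset[-1,1]$. For $p=T_2$ and $a=1$, the
      radius in exact arithmetic is $4r$, while $p(1+r)-p(1)=4r+2r^2$.
    \item The number $M$ must bound the computed values, which~\cite{LM19}
      does not distinguish from the exact ones. For $p=T_3+T_2+2T_1$, $a=0$
      and $r=1$, the exact values are bounded by $M=1$, but
      $\eta_k=\varepsilon_k=0.9$ gives $e=10.4>3Mnr$.
    \item Lemma~3 of~\cite{LM19} also asserts that the partial radii enclose
      $u_k(I)$ for $k\geq1$. This is not used there, and it fails. For
      $p=T_3$ and $a=\frac12$, the partial radius at $k=1$ is $4r$, while
      $u_1(a+r)-u_1(a)=4r+4r^2$.
  \end{enumerate}
\end{remark}

\section{Application to root finding}
\label{sec:solve}

The solver of~\cite[Algorithm~3]{LM19} subdivides $[-1,1]$ until, on each
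piece, the enclosure of $p$ or that of $p'$ excludes zero. It never leaves
$[-1,1]$. So Corollaries~\ref{cor:forward} and~\ref{cor:backward} certify
its sign and monotonicity tests with either evaluation algorithm, and
Lemma~\ref{lem:outside} is not needed.

For termination, assume exact arithmetic and that all roots of $p$ in
$[-1,1]$ are simple, so that $\mu=\min_{[-1,1]}\max(|p|,|p'|)$ is positive.
Write $p'$ with $n+1$ Chebyshev coefficients, and let $M$ bound the
intermediate values of~\eqref{eq:clenshaw} for both $p$ and $p'$ on
$[-1,1]$. If $0<r\leq\frac1{4n^2}$ and $2Mn^2r\leq\mu$, both enclosures have
radius less than $\mu$. This follows from Lemma~\ref{lem:radius}(i) for the
forward algorithm, and from Corollary~\ref{cor:backward} and
$3n-1\leq2n^2$ for the backward one. One of the two enclosures then excludes
zero, so such a piece is never subdivided.

\end{document}
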